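# An exact formula and a range-independent bound for the stability radius of the set of extreme solutions in multicriteria integer linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stability radius of the set of extreme solutions (minimizers of individual criteria) of a multicriteria integer linear programming problem with a finite feasible set. Emelichev and Nikulin bounded this radius from below by a quantity $\phi$ and, for Boolean problems only, from above in terms of $\phi$. We give an exact formula for the radius in all Hölder norms. We then extend the Boolean upper bound to integer variables with arbitrary ranges. For $r$ linear constraints with integer coefficients of absolute value at most $\Delta$, the extension costs a factor $\exp O\big(r^2\log^2(2r\Delta)\big)$. This factor does not depend on the numbers of variables and criteria, the right-hand sides or the ranges. For three or more criteria, $\Delta\ge2$ and large $\Delta^r$, a factor $\exp\Omega(r^2\log^2\Delta)$ is necessary. Thus the order of the exponent is optimal when also $\Delta\ge r$, and for one knapsack constraint the best factor valid for all numbers of criteria is $\Delta^{\Theta(\log\Delta)}$.

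**Keywords:** sensitivity analysis; multiple criteria; extreme solutions; stability radius; integer linear programming; knapsack problem

## 1. Introduction

The coefficients of a multicriteria discrete model are seldom known exactly. Once the model is solved, one therefore wants to know how much error the answer tolerates. Qualitative stability analysis asks whether any positive error is tolerated (see, e.g., Sergienko and Shilo, 2003). Quantitative analysis measures the tolerated error by a stability radius (see, e.g., Sotskov, Leontev and Gordeev, 1995; Emelichev and Podkopaev, 2010). The present paper is of the second kind.

We consider the extreme solutions of an integer linear programming (ILP) problem, that is, the feasible solutions that minimize at least one criterion. They determine the ideal point of the problem (Miettinen, 1999). The stability radius is the limiting level of perturbations of the criteria under which no new extreme solution appears.

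Emelichev and Nikulin (2018b) placed this radius between two numbers. Their lower bound $\phi$ is obtained by comparing feasible solutions in pairs. Their upper bound $\eta$ is the smallest norm of a criterion and takes no account of the feasible set. For Boolean problems they proved a second upper bound, which shows that $\phi$ estimates the radius within a known factor, and exactly in the Chebyshev norm. For general integer variables their theorem gives no such guarantee.

Related papers give bounds, and formulae in special cases, for other types of stability of the same set (Emelichev and Nikulin, 2018a, 2019; Bukhtoyarov and Emelichev, 2019) and for parametric optimality principles (Emelichev and Nikulin, 2020). The scalar Boolean problem with a unique optimum has a classical exact formula; see Friedlander (2026) for all Hölder norms. We know of no earlier result that controls the ratio of the radius to $\phi$ for general integer variables in terms of the number and coefficients of the constraints.

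We improve the theorem of Emelichev and Nikulin (2018b) in three steps.

- Theorem 1 replaces the bounds by an equality, for every non-trivial problem with a finite feasible set.
- Theorem 2 extends the Boolean upper bound to variables with arbitrary ranges. The additional factor depends only on the number $r$ of constraints and the bound $\Delta$ on their integer coefficients.
- Theorem 3 shows that, for at least three criteria, this factor cannot be polynomial in $\Delta$, even for one constraint. For large $\Delta\ge r$, the exponents in Theorems 2 and 3 agree up to an absolute constant factor.

Theorem 1 applies the standard duality for the distance to a convex set (Luenberger, 1969), which is also familiar in inverse integer optimization (Bulut and Ralphs, 2021). The main contributions are Theorems 2 and 3. The first uses the bound on Graver bases of Eisenbrand, Hunkenschröder and Klein (2018) and a counting argument of the kind used by Eisenbrand and Shmonin (2006). The second uses the classical aggregation of equations (Bradley, 1971) and a chain of geometrically growing weights. Such chains underlie the known ill-conditioned integer matrices and nearly touching lattice polytopes (Alon and Vũ, 1997; Deza et al., 2024). What is needed here is to fit a chain of $s$ links, each of ratio about $2^s$, into one equation whose coefficients have only $O(s)$ bits.

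## 2. Problem formulation and basic definitions

Put $N_k=\{1,\dots,k\}$. Let $X\subset\mathbf Z^n$ be a finite set with at least two elements, and let $C\in\mathbf R^{m\times n}$ have rows $C_1,\dots,C_m$. The problem $Z^m(C)$ consists in finding the set of *extreme solutions*

$$E=E^m(C)=\{x\in X:\ \exists i\in N_m\ \ \forall x'\in X\ \ (C_ix\le C_ix')\}.$$

It is called *non-trivial* if $E\ne X$.

For $p,q\in[1,\infty]$, matrices are measured by the norm

$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q,$$

so that $\|C_i\|_p\le\|C\|_{pq}$. The conjugate exponent $p^*$ is defined by $1/p+1/p^*=1$. The *stability radius* $\rho^m(p,q)$ is the supremum of the numbers $\varepsilon\ge0$ such that $E^m(C+C')\subseteq E^m(C)$ whenever $\|C'\|_{pq}<\varepsilon$.

For a non-trivial problem, set

$$\phi^m(p)=\min_{i\in N_m}\ \min_{x\in X\setminus E}\ \max_{x'\in X\setminus\{x\}}\frac{C_i(x-x')}{\|x-x'\|_{p^*}},\qquad \eta^m(p)=\min_{i\in N_m}\|C_i\|_p .$$

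Note that $\phi^m(\infty)\le\phi^m(p)$. Theorem 1 of Emelichev and Nikulin (2018b) states that

$$0<\phi^m(p)\le\rho^m(p,q)\le\eta^m(p),\tag{1}$$

and that

$$\rho^m(p,q)\le n^{1/p}\phi^m(\infty)\qquad\text{if }X\subseteq\{0,1\}^n.\tag{2}$$

Let $r,\Delta\in\mathbf N$. We say that $X$ is *of type* $(r,\Delta)$ if it consists of all integer points of a box $l\le x\le u$, with $l,u\in\mathbf Z^n$, that satisfy $r$ linear equations or inequalities whose coefficients are integers of absolute value at most $\Delta$. The box and the integer right-hand sides are arbitrary. We write

$$G=(2r\Delta+1)^r,\qquad F(r,\Delta)=G^{\,4\log_2G+6}.$$

The symbols $\operatorname{conv}$ and $\operatorname{cone}$ denote the convex and the conic hull.

We use the following result on Graver bases (Graver, 1975; the norm bound is due to Eisenbrand, Hunkenschröder and Klein, 2018).

**(G)** *Let $A\in\mathbf Z^{r\times n}$ have entries of absolute value at most $\Delta$. Every $z\in\mathbf Z^n$ with $Az=0$ is a sum of vectors $g\in\mathbf Z^n$ such that $Ag=0$, $\|g\|_1\le G$, and every $g_j$ lies between $0$ and $z_j$.*

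## 3. Bounds on the stability radius

For $i\in N_m$ and $x\in X\setminus E$, define

$$\psi_i(x)=\max_{y\in\operatorname{conv}E,\ y\ne x}\frac{C_i(x-y)}{\|x-y\|_{p^*}}.$$

This is the maximum of $C_iv$ over the unit vectors of the closed cone generated by the vectors $x-z$, $z\in E$, so it is attained. It is positive, because $E$ contains a minimizer of $C_i$ and $x$ is not one.

**Theorem 1** *For $p,q\in[1,\infty]$ and $m\in\mathbf N$, the stability radius of every non-trivial problem $Z^m(C)$ is*

$$\rho^m(p,q)=\min_{i\in N_m}\ \min_{x\in X\setminus E}\ \max_{y\in\operatorname{conv}E,\ y\ne x}\frac{C_i(x-y)}{\|x-y\|_{p^*}}.\tag{3}$$

*In particular, it does not depend on $q$.*

**Proof** Denote the right-hand side by $\psi$. Let $\|C'\|_{pq}<\psi$, $i\in N_m$ and $x\in X\setminus E$, and let $y$ attain $\psi_i(x)$. By Hölder's inequality,

$$(C_i+C_i')(x-y)\ge(\psi-\|C'_i\|_p)\,\|x-y\|_{p^*}>0 .$$

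Since $y$ is a convex combination of feasible solutions, one of them is better than $x$ in the $i$-th perturbed criterion. This holds for every $i$, so $x\notin E^m(C+C')$. Hence $\rho^m(p,q)\ge\psi$.

Now choose $i$ and $x$ with $\psi_i(x)=\psi$. The minimax theorem for a bilinear function on compact convex sets gives

$$\min_{\|a\|_p\le\psi}\ \max_{y\in\operatorname{conv}E}(C_i+a)(x-y)=\max_{y\in\operatorname{conv}E}\big(C_i(x-y)-\psi\|x-y\|_{p^*}\big)\le0 .$$

So there is a row $a$ with $\|a\|_p\le\psi$ and $(C_i+a)x\le(C_i+a)z$ for all $z\in E$. Let $C'$ have $a$ as its $i$-th row and zeros elsewhere. Then $\|C'\|_{pq}\le\psi$.

If some $z\in E$ minimizes $C_i+a$ on $X$, then so does $x$. Otherwise all minimizers lie outside $E$. In both cases $E^m(C+C')\not\subseteq E$, and hence $\rho^m(p,q)\le\psi$. □

The first half of the proof works for any $y\in\operatorname{conv}X$, so $\operatorname{conv}E$ may be replaced by $\operatorname{conv}X$ in (3). Restricting $y$ to $X$ then gives the lower bound in (1), and Hölder's inequality gives the upper one.

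**Theorem 2** *Let $p,q\in[1,\infty]$ and $m\in\mathbf N$. If $X$ is of type $(r,\Delta)$ and the problem $Z^m(C)$ is non-trivial, then*

$$\rho^m(p,q)\le F(r,\Delta)\,n^{1/p}\phi^m(\infty).\tag{4}$$

*In particular, $\phi^m(\infty)\le\rho^m(\infty,q)\le F(r,\Delta)\,\phi^m(\infty)$.*

The proof rests on a bound for the cancellation among feasible steps. Fix $x\in X$ and call $g$ a *step* if $x+g\in X$. The *cost* of a representation $v=\sum_k\lambda_kg^k$, with steps $g^k$ and $\lambda_k\ge0$, is $\sum_k\lambda_k\|g^k\|_1$.

**Lemma 1** *If $X$ is of type $(r,\Delta)$ and $x\in X$, then every $v\in\operatorname{cone}(X-x)$ has a representation of cost at most $F(r,\Delta)\|v\|_1$.*

**Proof** Slack variables turn inequalities into equations without changing the type. They multiply the $l_1$-norm of any direction by a factor between $1$ and $1+r\Delta\le G$. It therefore suffices to treat a system $Ax=b$ and to obtain the constant $G^{4\log_2G+5}$.

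*Variables at their bounds.* If $z$ is a step, then so is every summand given by (G). Hence $v=\sum_g\lambda_gg$ with $\lambda_g\ge0$, where $g$ runs over the steps with $\|g\|_1\le G$.

Let $I=\{j:\ l_j<x_j<u_j\}$. Write $v=v^0+v^1$, where $v^0$ collects the steps supported in $I$ and $v^1$ the others. For $j\notin I$, the $j$-th coordinates of all steps are non-negative, or all are non-positive. Each step in $v^1$ has a non-zero integer coordinate outside $I$. So the coefficients of these steps sum to at most $\sum_{j\notin I}|v_j|\le\|v\|_1$. Consequently, $v^1$ has cost at most $G\|v\|_1$, and

$$\|v^0\|_1\le(G+1)\|v\|_1.\tag{5}$$

*Reduction of the dimension.* Choose an inclusion-maximal set $J\subseteq I$ such that the columns of $A$ indexed by $J$ have pairwise distinct subset sums. Let $s=|J|$. Each coordinate of a subset sum takes at most $s\Delta+1$ values, so $2^s\le(s\Delta+1)^r$.

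Put $\tau=s/r$. If $\tau\ge2$, then

$$2^\tau\le\tau r\Delta+1\le(2r\Delta+1)\,\tau/2\le(2r\Delta+1)\,2^{\tau/2}.$$

Thus $2^{\tau/2}\le2r\Delta+1$, which is also true for $\tau<2$. Since $s$ and $G\ge3$ are integers, we obtain

$$s\le2\log_2G,\qquad s\le G.\tag{6}$$

By the maximality of $J$, for each $i\in I\setminus J$ there is a vector $h^i\in\{0,\pm1\}^n$ supported in $J\cup\{i\}$ with $Ah^i=0$ and $h^i_i=1$. Both $h^i$ and $-h^i$ are steps, because they change only coordinates in $I$, each by at most one. For $z$ supported in $I$, define

$$\pi z=z-\sum_{i\in I\setminus J}z_ih^i .$$

The map $\pi$ is linear and preserves integrality. The vector $\pi z$ is supported in $J$, and $\|\pi z\|_1\le s\|z\|_1$.

*A new representation of $v^0$.* By Carathéodory's theorem for cones,

$$\pi v^0=\sum_{k=1}^t\mu_k\,\pi g^k,\qquad\mu_k\ge0,\quad t\le s,$$

where the $g^k$ are steps supported in $I$, $\|g^k\|_1\le G$, and the vectors $\pi g^k$ are linearly independent. Choose $t$ coordinates on which these integer vectors form a non-singular matrix. Its determinant has absolute value at least one. Cramer's rule and Hadamard's inequality give $\mu_k\le(sG)^{t-1}s\|v^0\|_1$. By (6),

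$$\sum_k\mu_k\|g^k\|_1\le G^{2s+1}\|v^0\|_1 .$$

The remainder $z=v^0-\sum_k\mu_kg^k$ satisfies $\pi z=0$ and $\|z\|_1\le2G^{2s+1}\|v^0\|_1$. Hence $z=\sum_{i\in I\setminus J}z_ih^i$. This is a representation by the steps $\pm h^i$ of cost at most

$$(s+1)\|z\|_1\le4G^{2s+2}\|v^0\|_1 .$$

Adding the three costs and using (5), we represent $v$ at cost at most

$$\big(G+5G^{2s+2}(G+1)\big)\|v\|_1\le9G^{2s+3}\|v\|_1\le G^{2s+5}\|v\|_1 .$$

The first inequality in (6) completes the proof. □

**Proof of Theorem 2** Choose $i$ and $x\notin E$ attaining $\phi=\phi^m(\infty)$. Then $-C_ig\le\phi\|g\|_1$ for every step $g$ at $x$. For $y\in\operatorname{conv}E$, apply Lemma 1 to $v=y-x$. We get

$$C_i(x-y)\le\phi\,F(r,\Delta)\|x-y\|_1\le\phi\,F(r,\Delta)\,n^{1/p}\|x-y\|_{p^*}.$$

Now (4) follows from (3). The last assertion follows from (4) and (1). □

For Boolean $X$, no two steps at $x$ have opposite signs in any coordinate. Every representation of $v$ then has cost exactly $\|v\|_1$, and the same argument gives (2).

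## 4. Bound attainability

Theorem 1 shows at once that the lower bound in (1) is attained when the extreme solution is unique.

**Corollary 1** *If $E=\{x^0\}$, then*

$$\rho^m(p,q)=\phi^m(p)=\min_{i\in N_m}\ \min_{x\in X\setminus\{x^0\}}\frac{C_i(x-x^0)}{\|x-x^0\|_{p^*}}.$$

Indeed, the right-hand side equals $\rho^m(p,q)$ by (3), and it is at most $\phi^m(p)\le\rho^m(p,q)$. This is Corollary 1 of Emelichev and Nikulin (2018b), where the second minimum is printed as a maximum. The problem with $X=\{(0,0)^T,(1,0)^T,(0,1)^T\}$ and $C=(1,2)$, whose radius is $1$, shows that the minimum is needed.

We now turn to the factor in (4).

**Theorem 3** *There are absolute constants $\gamma_0,\gamma_1>0$ with the following property. Let $m\ge3$, $r\ge1$, $\Delta\ge2$ and $r\log_2\Delta\ge\gamma_0$. Then there is a non-trivial problem $Z^m(C)$ with an integer matrix $C$, with $n=O(r\log\Delta)$ variables and a feasible set of type $(r,\Delta)$, such that for all $p,q\in[1,\infty]$*

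$$\rho^m(p,q)\ge2^{\gamma_1(r\log_2\Delta)^2}\,n^{1/p}\phi^m(p).$$

Put $\theta=3/2$. The construction uses the fact that a short sum of powers of $\theta$ with a large denominator must be large.

**Lemma 2** *There is a constant $\kappa\in(0,1]$ with the following property. If $\sigma\ne0$ is a sum of at most five terms $\pm\theta^j$ with integers $j\ge0$, then for some integer $j\ge0$ we have $2^j\sigma\in\mathbf Z$ and $|\sigma|\ge\kappa\theta^j$.*

**Proof** Take a shortest such representation of $\sigma$, with exponents $j_1\ge j_2\ge\cdots$. Let $\sigma_h$ be the sum of its first $h$ terms. No $\sigma_h$ vanishes, since otherwise these terms could be deleted. Clearly, $2^{j_1}\sigma\in\mathbf Z$.

We show by induction that $|\sigma_h|\ge\kappa_h\theta^{j_1}$, where $\kappa_h>0$ depends only on $h$. Take $\kappa_1=1$. If $\theta^{j_h}\le\frac12\kappa_{h-1}\theta^{j_1}$, then $|\sigma_h|\ge\frac12\kappa_{h-1}\theta^{j_1}$. Otherwise $j_1-j_h<\log_\theta(2/\kappa_{h-1})$, and $\sigma_h\theta^{-j_1}$ is a non-zero integer multiple of $3^{-(j_1-j_h)}$. Both cases give a bound of the required form. Set $\kappa=\min_{h\le5}\kappa_h$. □

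**Proof of Theorem 3** Fix an integer $\nu$ such that $Q=\theta^\nu\ge18/\kappa$. For an integer $s\ge\nu$, put

$$T=2^s-1,\qquad K=2^sQ .$$

Then $K$ is an integer, and $Q\le2^s\le2T$.

*Step 1: the feasible set.* Let $\alpha_1,\dots,\alpha_L$ be a list containing three copies of each of the numbers

$$\pm T\theta^j\quad(0\le j\le\nu s),\qquad\pm2^j\quad(0\le j\le s).$$

Thus $L=O(s)$. Consider integer variables

$$y_0,\dots,y_s\in[-1,K],\qquad\beta,\ \xi_j,\ \omega_j\in[-1,1]\ \ (j\in N_L),\qquad\omega_0\in[-5,5].$$

Let $X$ be the set of solutions $x=(y,\beta,\xi,\omega)$ of

$$2\xi_j-\beta-\omega_j=0,\quad j\in N_L,\tag{7}$$

$$\sum_{j\in N_L}\xi_j-\omega_0=0,\tag{8}$$

$$\sum_{i=0}^sQ^iy_i-\sum_{j\in N_L}\alpha_j\xi_j=0.\tag{9}$$

Equations (7) and (8) determine $\omega$ linearly from $(\beta,\xi)$. Together with the bounds, they say precisely that each $\xi_j$ is $0$ or $\beta$, and that at most five of the $\xi_j$ are non-zero.

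Write $Y=\sum_iQ^iy_i$. For $y\ne0$, let $t$ be the largest index with $y_t\ne0$. Since $2^{\nu t}Q^i=3^{\nu i}2^{\nu(t-i)}$,

$$y_t=-1\ \Longrightarrow\ 2^{\nu t}Y\text{ is an odd integer}.\tag{10}$$

If instead $y_t\ge1$, then $Y\ge Q^t-\sum_{i<t}Q^i>0$. So $Y=0$ implies $y=0$. As $\beta=0$ forces $\xi=0$, we conclude that

$$x=0\text{ is the only point of }X\text{ with }\beta=0.\tag{11}$$

*Step 2: no feasible solution is much better than $0$.* Define the row $c$ by $cx=\sum_{i=0}^sT^iy_i$. We claim that

$$cx\ge-1\qquad\text{for all }x\in X.\tag{12}$$

This is clear if $y=0$ or $t=0$. If $y_t\ge1$, then $cx\ge T^t-\sum_{i<t}T^i>0$. It remains to consider $t\ge1$ and $y_t=-1$.

By (9), $Y=T\sigma+W$, where $\sigma$ is a sum of at most five terms $\pm\theta^j$ and $W$ is an integer with $|W|\le5\cdot2^s$. By (10), $2^{\nu t}T\sigma$ is an odd integer. Hence $\sigma\ne0$, and $2^j\sigma\in\mathbf Z$ is possible only for $j\ge\nu t$. Lemma 2 yields $|\sigma|\ge\kappa Q^t$. Therefore

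$$\kappa TQ^t\le|Y|+|W|\le Q^t+|y_{t-1}|Q^{t-1}+2KQ^{t-2}+5\cdot2^s .$$

Dividing by $Q^{t-1}\ge1$, we get

$$|y_{t-1}|\ge\kappa QT-Q-7\cdot2^s\ge18T-16T=2T .$$

Since $y_{t-1}\ge-1$, this means that $y_{t-1}\ge2T$. Then $cx\ge-T^t+2T^t-\sum_{i\le t-2}T^i>0$, which proves (12).

*Step 3: a direction of steep descent.* Let $v$ have $y_0=Q^s$, $y_s=-1$ and all other coordinates zero. It satisfies (7)–(9). We claim that

$$v\in\operatorname{cone}X.\tag{13}$$

Let $V$ be the space of real solutions of (7)–(9) with $y=0$. It is parametrized by the pairs $(\beta,\xi)$ with $\sum_j\alpha_j\xi_j=0$. We first show that $V\subseteq\operatorname{cone}X$.

Call $S\subseteq N_L$ *balanced* if $|S|\le5$ and $\sum_{j\in S}\alpha_j=0$, and let $\chi_S$ be its indicator vector. For a balanced $S$, including the empty set, both points with $y=0$ and $(\beta,\xi)=\pm(1,\chi_S)$ are feasible. So $\operatorname{cone}X$ contains the linear span of these points. It suffices to show that the vectors $\chi_S$ span the hyperplane orthogonal to $\alpha$.

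Let $\alpha'$ be orthogonal to all of them. The balanced pairs show that $\alpha'_j=f(\alpha_j)$ for an odd function $f$. The identities

$$2^j+2^j-2^{j+1}=0,\qquad2^s-1-T=0,\qquad3T\theta^j-2T\theta^{j+1}=0$$

correspond to balanced sets of sizes $3$, $3$ and $5$. They give successively $f(2^j)=2^jf(1)$, $f(T)=Tf(1)$ and $f(T\theta^j)=T\theta^jf(1)$. Thus $\alpha'$ is a multiple of $\alpha$, and $V\subseteq\operatorname{cone}X$.

Next consider the following points. In each of them $\beta=1$, a single $\xi_j$ equals $1$, and all other $\xi_j$ and all unlisted $y_i$ vanish.

- The point $x^+$ has $y_0=1$ and $\alpha_j=1$.
- The point $x^0$ has $y_0=-1$ and $\alpha_j=-1$.
- For $i\in N_s$, the point $x^i$ has $y_{i-1}=K$, $y_i=-1$ and $\alpha_j=TQ^i$.

They are feasible, because $KQ^{i-1}-Q^i=TQ^i$. In the vector

$$Q^sx^++\sum_{i=0}^sK^{s-i}x^i$$

the $y$-coordinates telescope to those of $v$. This vector thus differs from $v$ by an element of $V$, and (13) follows.

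*Step 4: reduction to $r$ equations.* On the integer points of the box, the left-hand sides of (7) have absolute value at most $4$, and that of (8) at most $L+5$. Multiply the $j$-th equation (7) by $5^{j-1}$, equation (8) by $5^L$, and equation (9) by $5^L(L+6)2^{\nu s}$. Adding them gives one equation $ax=0$ with integer coefficients.

Reducing this equation successively modulo $5$, and then modulo $L+6$, recovers (7)–(9). Hence it defines the same set $X$ in the box. Moreover, $\|a\|_\infty<2^{\gamma s}$ for an absolute constant $\gamma$.

Now take $s=\lfloor r\log_2\Delta/\gamma\rfloor$. For large $\gamma_0$ we have $s\ge\nu$, and $r\le r\log_2\Delta=O(s)$. Since $\|a\|_\infty<\Delta^r$, we can write $a=\sum_{h=0}^{r-1}\Delta^ha^h$ with integer rows satisfying $\|a^h\|_\infty\le\Delta-1$. Introduce integer variables $\tau_1,\dots,\tau_{r-1}$, put $\tau_0=\tau_r=0$, and replace $ax=0$ by

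$$a^hx+\tau_h-\Delta\tau_{h+1}=0,\qquad h=0,\dots,r-1 .$$

These equations imply $ax=0$. Conversely, if $ax=0$, they have the unique solution

$$\tau_h=-\sum_{k\ge h}\Delta^{k-h}a^kx=\sum_{k<h}\Delta^{k-h}a^kx .$$

The first expression shows that $\tau_h$ is an integer for integer $x$. The second shows that $|\tau_h|\le\|x\|_1$.

With sufficiently wide bounds on $\tau$, we obtain a set $\hat X$ of type $(r,\Delta)$ in $n=O(s)$ variables. It is the image of $X$ under a linear map $x\mapsto\hat x=(x,\tau)$, and $\|\hat x\|_1\le r\|x\|_1$ whenever $ax=0$. Statements (11)–(13) carry over to $\hat X$ and $\hat v$.

*Step 5: the criteria.* On $\hat X$, take

$$C_1\hat x=cx,\qquad C_2\hat x=M\beta,\qquad C_3\hat x=\dots=C_m\hat x=-M\beta,$$

where $M$ is a large positive integer. By (11), every non-zero feasible solution minimizes $C_2$ or $C_3$. The point $0$ minimizes no criterion, since $cx^0=-1$ and both values $\beta=\pm1$ occur. Hence $E=\hat X\setminus\{0\}$.

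Non-zero integer vectors have norm at least one, so (12) gives $\phi^m(p)\le1$. On the other hand, $\hat v\in\operatorname{cone}E$ by (13), and therefore

$$\psi_1(0)\ge\frac{-cv}{\|\hat v\|_1}\ge\frac{T^s-Q^s}{r(1+Q^s)}=2^{s^2-O(s)} .$$

For $i\ge2$ we have $\psi_i(0)\ge M/\max_{\hat x\in\hat X}\|\hat x\|_1$, which exceeds this bound when $M$ is large. Theorem 1 now gives $\rho^m(p,q)\ge2^{s^2-O(s)}$, whereas $n^{1/p}\phi^m(p)\le n=O(s)$. By the choice of $s$, the theorem follows for suitable $\gamma_0$ and $\gamma_1$. □

Since $\phi^m(p)\ge\phi^m(\infty)$, Theorems 2 and 3 combine as follows.

**Corollary 2** *Fix $m\ge3$ and $p,q\in[1,\infty]$. Let $\Gamma(r,\Delta)$ be the least number that can replace $F(r,\Delta)$ in (4) for all non-trivial problems with feasible sets of type $(r,\Delta)$. If $\Delta\ge2$ and $r\log_2\Delta\ge\gamma_0$, then*

$$\gamma_1(r\log_2\Delta)^2\le\log_2\Gamma(r,\Delta)\le10\,\big(r\log_2(2r\Delta+1)\big)^2 .$$

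*If also $\Delta\ge r$, then $\log\Gamma(r,\Delta)=\Theta(r^2\log^2\Delta)$. In particular, $\Gamma(1,\Delta)=\Delta^{\Theta(\log\Delta)}$ as $\Delta\to\infty$.*

The last example shows that some information on $X$ is needed for any bound like (4), even with one criterion and two variables.

**Example 1** *Let $k\in\mathbf N$, $X=\{(0,0)^T,(k,1)^T,(-k,1)^T\}$ and $C=(0,-1)$. Only $(0,0)^T$ is not extreme, and $\phi^1(p)=1/\|(k,1)\|_{p^*}\le1/k$. The maximum in (3) is attained at $y=(0,1)^T$, so $\rho^1(p,q)=1$ for every $k$.*

## 5. Conclusion

For a non-trivial problem with a finite feasible set, the stability radius is obtained by comparing each non-extreme solution with convex combinations of extreme ones. Comparing solutions only in pairs loses at most the Boolean factor $n^{1/p}$, multiplied by a number that depends only on the number of constraints and the size of their coefficients. For a fixed number of constraints and at least three criteria, this number grows quasi-polynomially with the coefficients in the worst case.

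Formula (3) involves $m\,|X\setminus E|$ convex programs, which reduce to linear ones for $p\in\{1,\infty\}$. Their number can be exponential in $n$, and we do not claim a polynomial algorithm.

Two questions on attainability remain open. Theorem 3 uses three criteria, so a smaller factor may suffice for $m\le2$. Also, for fixed $\Delta\ge2$ and growing $r$, the exponents in Corollary 2 differ by a factor of order $\log^2r$.

## References

ALON, N. and VŨ, V. (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, **79** (1), 133–160.

BRADLEY, G. (1971) Transformation of integer programs to knapsack problems. *Discrete Mathematics*, **1** (1), 29–45.

BUKHTOYAROV, S. and EMELICHEV, V. (2019) Stability aspects of multicriteria integer linear programming problems. *Journal of Applied and Industrial Mathematics*, **13** (1), 22–29.

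BULUT, A. and RALPHS, T. (2021) On the complexity of inverse mixed integer linear optimization. arXiv:2104.09002.

DEZA, A., ONN, S., POKUTTA, S. and POURNIN, L. (2024) Kissing polytopes. *SIAM Journal on Discrete Mathematics*, **38**; arXiv:2305.18597.

EISENBRAND, F., HUNKENSCHRÖDER, C. and KLEIN, K.-M. (2018) Faster algorithms for integer programs with block structure. In: *Proceedings of ICALP 2018*, LIPIcs **107**, 49:1–49:13.

EISENBRAND, F. and SHMONIN, G. (2006) Carathéodory bounds for integer cones. *Operations Research Letters*, **34** (5), 564–568.

EMELICHEV, V. and NIKULIN, Y. (2018a) On some type of stability for multicriteria integer linear programming problem of finding extremum solutions. *Taurida Journal of Computer Science Theory and Mathematics*, (2), 17–28.

EMELICHEV, V. and NIKULIN, Y. (2018b) Post-optimal analysis for multicriteria integer linear programming problem of finding extreme solutions. *Control and Cybernetics*, **47** (3).

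EMELICHEV, V. and NIKULIN, Y. (2019) On a quasistability radius for multicriteria integer linear programming problem of finding extremum solutions. *Cybernetics and Systems Analysis*, **55** (6), 949–957.

EMELICHEV, V. and NIKULIN, Y. (2020) Post-optimal analysis for multicriteria integer linear programming problem with parametric optimality. *Control and Cybernetics*, **49** (2).

EMELICHEV, V. and PODKOPAEV, D. (2010) Quantitative stability analysis for vector problems of 0-1 programming. *Discrete Optimization*, **7** (1-2), 48–63.

FRIEDLANDER, M. (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

GRAVER, J. (1975) On the foundations of linear and integer linear programming I. *Mathematical Programming*, **9**, 207–226.

LUENBERGER, D. (1969) *Optimization by Vector Space Methods.* Wiley, New York.

MIETTINEN, K. (1999) *Nonlinear Multiobjective Optimization.* Kluwer Academic Publishers, Boston.

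SERGIENKO, I. and SHILO, V. (2003) *Discrete Optimization Problems. Problems, Methods, Research.* Naukova dumka, Kiev.

SOTSKOV, Y., LEONTEV, V. and GORDEEV, E. (1995) Some concepts of stability analysis in combinatorial optimization. *Discrete Applied Mathematics*, **58** (2), 169–190.
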